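# The Price of Learning the Exposure Mapping: A Sharp Threshold for Causal Inference under Network Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average direct effect on the treated when the exposure mapping is learned from the same $n$ observations. The graph, the pattern function and the treatment-dependent radii are all unknown. They are selected from a dictionary of at most $\exp(k)$ candidates with at most $k$ exposure levels each. We ask when an estimator can match the oracle that knows the interference function. For neighborhoods of bounded size and without large hubs, this is possible for every dictionary if and only if $k=o(n^{2/3})$. The critical rate for learning the interference is therefore $n^{-1/6}$, rather than the customary $n^{-1/4}$. As hubs grow, the threshold falls to $n^{1/2}$, and we locate it throughout up to logarithmic factors. Our estimator treats training outcomes as post-treatment variables and updates the propensity score to account for them. It accepts arbitrary learning algorithms and does not require additive effects.

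## 1 Introduction

In studies of vaccines, school programs and online platforms, the outcome of one unit often responds to the treatments of others. An exposure mapping specifies which treatments matter and how they are summarized (Aronow and Samii, 2017). Adjusting for the right exposure removes the variation caused by spillovers and leads to simple standard errors for direct effects. The right mapping is rarely known, however, so there is a strong reason to learn it from the data.

Without interference, learning a regression adjustment is essentially free. If the propensity score is known, cross-fitting turns any consistent regression into an efficient estimator (Chernozhukov et al., 2018). Interference breaks this argument. Suppose a student in the training sample is influenced by a classmate in the held-out sample. The training outcome then carries information about the classmate's treatment, and this information reaches the classmate's prediction. One could discard such pairs if the links were known, but the links are part of what is being learned. This paper determines how much of the resulting bias can be removed.

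### 1.1 Recent developments in learning interference

Belloni, Fang and Volfovsky (2022), henceforth BFV, learn a treatment-dependent radius for each unit on a known graph with a known pattern function. They show that an augmented inverse probability weighted (AIPW) estimator matches its oracle counterpart under two requirements. The approximation error must be uniformly $o(n^{-1/2})$. The number $s$ of patterns must satisfy $s(1+D_n)\log n=o(\sqrt n)$, where $D_n$ bounds the number of units that one treatment affects. BFV leave open unobserved graphs, data-driven pattern functions and nonadditive effects. Du et al. (2025) develop further inference in the same model.

Subsequent work mostly follows one of two routes. The first uses a known graph to separate training and evaluation units (Viviano, 2025; Emmenegger et al., 2025; Yu, Zhao and Liu, 2026). On sparse graphs, the last of these papers accommodates $o(n)$ covariates. The second route asks for nuisance rates of $o(n^{-1/4})$, stability of the learner, or both (Leung and Loupos, 2022; Cao and Leung, 2025; Balkus, Laith and Hejazi, 2026). Huber, Kueck and Mattes (2026) take this route for exposure mappings learned by neural networks. Unadjusted estimators need no graph, but their variance depends on the unknown interference (Sävje, Aronow and Hudgens, 2021).

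These results do not say whether the $n^{-1/4}$ rate is needed when the graph is learned, or whether any rate is needed.

### 1.2 Our contribution

We give the answer in terms of two quantities: the complexity $k$ of the dictionary of exposure mappings, and the largest number $d$ of units that one treatment can affect. For neighborhoods of bounded size, the oracle can be matched for every dictionary below the following threshold. Above it, there are dictionaries for which no estimator matches the oracle.

| Largest reach of one treatment | Critical complexity $k$ |
|---|---|
| $\log n\le d\le n^{1/6}$ | $n^{2/3}$ |
| $n^{1/6}\le d\le n^{1/2}$ | $n^{3/4}d^{-1/2}$ |
| $d\ge n^{1/2}$ | $n^{1/2}$ |

The threshold is exact for $\log n\le d\le n^{1/6}/\log n$ and holds up to logarithmic factors elsewhere. Least squares over the dictionary has error of order $\sqrt{k/n}$, so the first row corresponds to a nuisance rate of $n^{-1/6}$.

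The upper bound comes from a new estimator. It trains a predictor on a small noisy subsample and then estimates the propensity score *conditional on that subsample*, using a second fit based on all the data. Its bias is controlled by the size of the subsample times the error of the second fit. This bound holds for arbitrary learners and for interference of unbounded range. The results address all three questions left open by BFV.

The lower bound at $n^{2/3}$ holds in a very simple setting. Treatments are fair coin flips, the direct effect is constant, errors are Gaussian, and each unit is affected by at most one other unit.

Several ingredients have precedents. Synthetic treatments are due to BFV. Adding noise to limit what a selection step reveals is used by Dwork et al. (2015) and Tian and Taylor (2018). Our variance calculation for conditional residuals is in the spirit of Chatterjee (2007). The first lower bound combines soft covering (Wyner, 1975; Han and Verdú, 1993) with the mechanism behind exclusion bias (Guryan, Kroft and Notowidigdo, 2009). The exponent $2/3$ also appears in Lei and Ding (2021), as a sufficient condition for one debiased estimator without interference. Here it limits all estimators.

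## 2 Setup

We observe $(Z_i,Y_i)$ for $i\in[n]$, where $Y_i=\widetilde Y_i(Z)$. Covariates and any recorded networks are treated as fixed.

**Assumption 1 (Independent treatments).** The $Z_i$ are independent, and $e_i=\mathbb P(Z_i=1)\in[c,1-c]$ for some $c>0$.

The $e_i$ are known until Section 5.

**Assumption 2 (Potential outcomes).** For all $z\in\{0,1\}^n$,
$$\widetilde Y_i(z)=z_i\tau_i(z_{-i})+f_i(z_{-i})+\epsilon_i(z_i),\qquad |\tau_i|\le B,\quad |f_i|\le B .$$
The pairs $(\epsilon_i(0),\epsilon_i(1))$ are independent across units and independent of $Z$. Each error has mean zero and is sub-Gaussian with parameter $\bar\sigma^2$.

Since $\tau_i$ may depend on $z_{-i}$, effects need not be additive. A function written without its argument is evaluated at $Z$, and $\partial_ih(z)=h(1,z_{-i})-h(0,z_{-i})$. Unless stated otherwise, constants $C$ depend only on the fixed positive numbers $c$, $B$ and $\bar\sigma$.

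Let $N_1=\sum_iZ_i$ and $U_i=(Z_i-e_i)/(1-e_i)$. The estimand and the oracle AIPW estimator are
$$\tau=\frac1{N_1}\sum_iZ_i\tau_i,\qquad 
\hat\tau^*=\frac1{N_1}\sum_iU_i(Y_i-f_i)=\tau+\frac1{N_1}\sum_iU_i\epsilon_i. \tag{1}$$
Such ratios are set to zero on the exponentially unlikely event $N_1=0$.

**Definition 2.1 (Dictionary).** A $(k,q,d)$-dictionary is a set $\Gamma$ of at most $\exp(k)$ exposure mappings $\gamma=(\gamma_1,\dots,\gamma_n)$. Each $\gamma_i:\{0,1\}^n\to[k]$ depends only on the treatments in a set $\mathcal N_i(\gamma)\subseteq[n]\setminus\{i\}$ of size at most $q$. For each $\gamma$, every unit belongs to at most $d$ of these sets. The associated interference functions are
$$\mathcal H(\Gamma)=\big\{h:\ h_i(z)=\mu(\gamma_i(z)),\ \gamma\in\Gamma,\ \mu\in[-B,B]^k\big\}.$$

Different candidates may use unrelated graphs, and the union of these graphs may be complete.

**Example 1 (Unknown graph, pattern function and radii).** Take $M$ candidate pairs of a graph and a pattern function. For each pair, allow every context tree of BFV that has at most $s$ nodes and uses neighborhoods of at most $q$ other units. Each pair generates at most $n(q+1)2^q$ patterns. For bounded $q$ we may therefore take $k=O(\log M+s\log n)$.

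**Example 2 (Missing links).** Suppose the recorded graph omits at most $t$ links of a graph with bounded degree. Allowing every such completion in Example 1 gives $k=O((s+t)\log n)$.

Our upper bounds also cover interference outside the dictionary. They involve its overall strength
$$\Lambda=\frac1n\sum_j\mathbb E\Big[\Big(1+\sum_i|\partial_if_j|\Big)^2+\sum_{i\ne l}|\partial_i\partial_lf_j|\Big].$$
If $f\in\mathcal H(\Gamma)$, then $\Lambda\le Cq^2$.

**Example 3 (Unbounded range).** Suppose $f_j$ can be evaluated by inspecting treatments one at a time, each choice depending on what has been seen. If $Q_j$ treatments are inspected, then $\Lambda\le Cn^{-1}\sum_j\mathbb E(1+Q_j)^2$. This covers treatment-dependent radii with no deterministic bound. The quantity $\Lambda$ is also bounded when $f$ is linear in $z$ with bounded absolute row sums, whatever the degrees.

For given propensity scores, let $\mathcal P(\Gamma)$ be the set of models that satisfy Assumptions 1 and 2 with $f\in\mathcal H(\Gamma)$.

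**Definition 2.2 (Oracle adaptation).** Fix $q\ge1$. Oracle adaptation holds for $(k,d)=(k_n,d_n)$ if, for every sequence of propensity scores and $(k,q,d)$-dictionaries $\Gamma_n$, some possibly randomized estimator satisfies
$$\sup_{P\in\mathcal P(\Gamma_n)}P\big(\sqrt n\,|\hat\tau-\hat\tau^*|>\varepsilon\big)\to0\qquad\text{for every }\varepsilon>0 .$$

## 3 Estimators

We fit the interference twice. The first fit supplies the regression adjustment and only needs to be consistent, so it uses few outcomes. The second fit uses all the data to estimate what those few outcomes reveal about held-out treatments.

### 3.1 Decoupling through an updated propensity score

**Algorithm 1. AIPW with an updated propensity score**

**Step 0.** Choose an integer $K\ge2$ and $1\le m\le n$. Make the following draws independently of the data and of each other. Assign each unit uniformly to one of the folds $S_1,\dots,S_K$. Include each unit in a training set $T$ with probability $p=m/n$. Draw $\zeta_j\sim N(0,1)$ and set $W_j=Y_j+\zeta_j$.

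**Step 1.** For each fold let $T_a=\{j\in T\setminus S_a:Z_j=0\}$. Compute predictions $\hat g_i\in[-B,B]$ for $i\in S_a$ by any rule that uses only the folds, $T$, $(W_j)_{j\in T_a}$ and $Z_{S_a^c}$.

**Step 2.** From $(Y,Z)$ alone, compute pilot interference functions $\tilde f_j:\{0,1\}^n\to[-B,B]$ by any rule.

**Step 3.** For $i\in S_a$ define $\hat\pi_i$ by
$$\operatorname{logit}\hat\pi_i=\operatorname{logit}e_i+\sum_{j\in T_a}\Big\{\zeta_j\,\partial_i\tilde f_j+\big(Z_i-\tfrac12\big)(\partial_i\tilde f_j)^2\Big\}. \tag{2}$$

**Step 4.** Return
$$\hat\tau=\frac1{N_1}\sum_i\frac{(Z_i-e_i)Y_i-(Z_i-\hat\pi_i)\hat g_i}{1-e_i}. \tag{3}$$

With $\hat\pi_i=e_i$, (3) is the usual AIPW estimator. If the pilot is correct, (2) is Bayes' rule for $Z_i$ given the other treatments, the errors and the outcomes seen by the learner. The added noise makes this conditional probability a smooth function of the pilot.

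### 3.2 Interference estimators based on synthetic treatments

Let $\mathcal F_a$ be generated by the folds and $Z_{S_a^c}$. For a fixed function $h$, write $h_j^a=\mathbb E[h_j(Z)\mid\mathcal F_a]$. This is the average of $h_j$ over synthetic treatments for the units in $S_a$. The natural target of $\hat g_i$ is $\bar f_i:=f_i^a$, where $i\in S_a$.

For $0<u\le1$, let $\mathcal H_u\subseteq\mathcal H(\Gamma)$ consist of the functions for which $\mu$ takes values in $u\mathbb Z$. Then $\log|\mathcal H_u|\le Ck\log(2/u)$.

**Algorithm 2. Least squares over a dictionary**

**Step 1.** In fold $a$, let $\hat h$ minimize $\sum_{j\in T_a}(W_j-h_j^a)^2$ over $\mathcal H_u$. Set $\hat g_i=\hat h_i^a$ for $i\in S_a$.

**Step 2.** Let $\tilde f$ minimize $\sum_{j:Z_j=0}(Y_j-h_j(Z))^2$ over $\mathcal H(\Gamma)$.

## 4 Theoretical Results

Assumptions 1 and 2 hold throughout. We state the main result first and then the bounds from which it follows.

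**Theorem 4.1 (Sharp threshold).** *Fix $q\ge1$.*

*(i) If $\log n\le d\le n^{1/6}/\log n$, oracle adaptation holds if and only if $k=o(n^{2/3})$.*

*(ii) For $\log n\le d\le n$, let*
$$k^*=\min\big\{n^{2/3},\ n^{3/4}(d\wedge\sqrt n)^{-1/2}\big\}.$$
*Oracle adaptation holds if $k\log n=o(k^*)$ and fails if $k\ge k^*\log n$.*

*The sufficient conditions remain valid for $1\le d<\log n$.*

### 4.1 Oracle inequalities

We measure the errors of the two fits by
$$\delta^2=\frac1n\sum_i\mathbb E(\hat g_i-\bar f_i)^2,\qquad 
\eta=\frac1n\sum_{i,j}\mathbb E\big|\partial_i\tilde f_j-\partial_if_j\big| .$$
In $\partial_i\tilde f_j$ the fitted function is held fixed and only its argument changes.

**Theorem 4.2 (Arbitrary learners).** *The output of Algorithm 1 satisfies*
$$\frac{\mathbb E\big[N_1|\hat\tau-\hat\tau^*|\big]}{\sqrt n}\le 
C\Big\{\sqrt{\frac\Lambda K}+\sqrt K\,\delta+\sqrt{\frac{K\Lambda m}n}+\frac{m\eta}{\sqrt n}\Big\}. \tag{4}$$

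No graph, entropy bound or stability condition enters (4). Suppose $\Lambda$ is bounded, $m=o(n)$, and the learner is consistent for each fixed $K$. Then the first three terms vanish when $K$ grows slowly, and the remaining requirement is $m\eta=o(\sqrt n)$. The trivial pilot $\tilde f=0$ leaves the propensity score unchanged and permits $m=o(\sqrt n)$. An accurate pilot takes the estimator beyond that range.

Say that $\Gamma$ approximates $f$ within $\rho$ if $f=h^*+r$ for some $h^*\in\mathcal H(\Gamma)$, with
$$\Big(\frac1n\sum_j\mathbb E r_j^2\Big)^{1/2}+\frac1n\sum_{i,j}\mathbb E|\partial_ir_j|\le\rho .$$

**Theorem 4.3 (Interference estimators).** *If a $(k,q,d)$-dictionary approximates $f$ within $\rho$, Algorithm 2 satisfies*
$$\delta^2\le C\Big\{\rho^2+u^2+k\log(2/u)\Big(\frac1m+\frac{Kd}n\Big)\Big\},\qquad 
\eta\le Cq\Big\{\rho+\sqrt{\frac kn}+\frac{kd\log n}n\Big\}.$$

This explains the exponents. We take $m$ slightly larger than $k$. The last term of (4) then has one part of order $k^{3/2}/n$ and another of order $k^2d\log n/n^{3/2}$. The second part reflects the difficulty of learning the spillovers of a hub, whose treatment is observed only once. For very large hubs we use the following bound instead.

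**Proposition 4.4 (Arbitrary hubs).** *Let $f\in\mathcal H(\Gamma)$, let $\tilde f$ be the pilot of Algorithm 2, and set $\tilde\tau=N_1^{-1}\sum_iU_i(Y_i-\tilde f_i)$. For every $d$,*
$$\mathbb E\big[N_1|\tilde\tau-\hat\tau^*|\big]\le Cqk\log n .$$

### 4.2 Distributional results

**Corollary 4.5.** *(i) Suppose $q$ and $\Lambda$ are bounded and*
$$\rho+\frac{kd}n\to0,\qquad k\Big(\rho+\sqrt{\frac kn}+\frac{kd\log n}n\Big)=o(\sqrt n). \tag{5}$$
*Use Algorithm 2 with $u=1/K$ and $m=kK^2$, where $K\to\infty$ sufficiently slowly. Then the right side of (4) tends to zero.*

*(ii) For any learners, suppose the right side of (4) tends to zero and the error variances are bounded away from zero. Then*
$$\sqrt{N_1}\,\Sigma_n^{-1/2}(\hat\tau-\tau)\xrightarrow{d}N(0,1),\qquad \Sigma_n=\frac1{N_1}\sum_iU_i^2\,\mathbb E[\epsilon_i^2\mid Z_i].$$
*Moreover,*
$$\widehat\Sigma_n:=\frac1{N_1}\sum_i\{U_i(Y_i-\hat g_i)-Z_i\hat\tau\}^2=\Sigma_n+\frac1{N_1}\sum_iZ_i(\tau_i-\tau)^2+o_P(1).$$

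Wald intervals based on $\widehat\Sigma_n$ are therefore asymptotically conservative, and they are asymptotically exact for constant effects. They do not require recovering the graph. When $k=O(\sqrt n)$, condition (5) allows the approximation error to vanish arbitrarily slowly.

### 4.3 Lower bounds

In this subsection $e_i=1/2$. With $N(0,\sigma^2)$ errors, $\sqrt n(\hat\tau^*-\tau)$ converges to $N(0,4\sigma^2)$.

**Theorem 4.6 (Weak hidden links).** *Fix $\kappa>0$ and $0<\sigma\le\bar\sigma$. Suppose $k\ge\kappa n^{2/3}$ and $d\ge\log n$. There are $(k,1,d)$-dictionaries $\Gamma_n$ and a constant $L<\infty$ such that*
$$\liminf_n\ \inf_{\hat\tau}\ \sup_P\ \mathbb E_P\min\{n(\hat\tau-\tau)^2,L\}\ \ge\ 4\sigma^2+\frac4{\pi^2}\Big(\frac1{B^2}+\frac{400}{\sigma^2\kappa^3}\Big)^{-1}.$$
*The supremum is over models in $\mathcal P(\Gamma_n)$ with a constant direct effect and $N(0,\sigma^2)$ errors.*

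The excess over the oracle variance is positive for every $\kappa>0$. For large $\kappa$ it approaches $4B^2/\pi^2$, which can be an arbitrarily large multiple of the oracle variance. This happens although the interference can be estimated at rate $n^{-1/6}$ when $k\asymp n^{2/3}$.

The construction has about $n^{2/3}$ groups with unknown intercepts. Each unit is weakly affected by one other member of its group. Links of strength about $n^{-1/6}$ cannot be located within a dictionary of this size. Because a unit is never its own peer, such links shift the within-group treatment contrast by about $n^{-1/6}/n^{1/3}=n^{-1/2}$. This shift can only be separated from a direct effect by comparing groups, and that comparison brings back the variation of the intercepts.

**Theorem 4.7 (Hidden hubs).** *Suppose $d\ge2$ and $k\ge n^{3/4}(d\wedge\sqrt n)^{-1/2}\log n$. There are $(k,1,d)$-dictionaries $\Gamma_n$ and an absolute constant $c_0>0$ such that*
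$$\liminf_n\ \inf_{\hat\tau}\ \sup_P\ P\big(\sqrt n\,|\hat\tau-\tau|\ge c_0B\big)\ge\tfrac14 .$$
*The supremum is over models in $\mathcal P(\Gamma_n)$ with zero errors, for which $\hat\tau^*=\tau$.*

## 5 Additional Discussion and Extensions

**The role of the unknown graph.** Suppose $f\in\mathcal H(\Gamma)$ and all candidates share the same known sets $\mathcal N_j$. Set $\hat g_i=0$ for $i\in\bigcup_{j\in T}\mathcal N_j$, which adds at most $Cqm/n$ to $\delta^2$. For every other unit, both the estimated and the true updated propensity score equal $e_i$. The term $R_4$ in the proof of Theorem 4.2 is then zero, and the last term of (4) disappears. For bounded $q$, the oracle is matched whenever $kd=o(n)$, in line with the known-graph results cited above. The barrier at $n^{2/3}$ thus comes from not knowing who affects whom.

**Observational studies.** The propensity score can be cross-fitted in the ordinary way, because treatments are independent.

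**Proposition 5.1.** *For $i\in S_a$, let $\hat e_i\in[c,1-c]$ be $\mathcal F_a$-measurable, and suppose $\sum_i\mathbb E(\hat e_i-e_i)^2\le v$ with $v\ge1$. If $\hat e_i$ replaces $e_i$ in Algorithm 1, then (4) holds with its right side multiplied by $\sqrt v$. If the synthetic treatments in Algorithm 2 also use $\hat e$, the bound on $\delta^2$ increases by at most $Cq\,\mathbb E\max_i|\hat e_i-e_i|$.*

Corollary 4.5 therefore extends to uniformly consistent propensity estimators with parametric mean squared error.

**Limitations.** Theorem 4.1 describes the worst dictionary of a given complexity, and particular dictionaries can be easier. The upper bounds allow $q$ to grow, but we do not claim that their dependence on $q$ is optimal. Algorithm 2 may be computationally expensive, although Theorem 4.2 applies to any substitute. We leave open the logarithmic gap in Theorem 4.1(ii) and necessity at $n^{2/3}$ when $d<\log n$.

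## Appendix A Proofs for Section 4

We use Finner's (1992) inequality. Let $X_1,\dots,X_n$ be nonnegative functions of independent variables, with each variable entering at most $D$ of the functions. Then $\mathbb E\prod_jX_j\le\prod_j(\mathbb EX_j^D)^{1/D}$.

**Lemma A.1.** *Let $\phi_1,\dots,\phi_n$ be functions of independent variables, with each variable entering at most $D$ of them. Suppose $|\phi_j|\le b$ and $\mathbb E\phi_j^2\le-b\,\mathbb E\phi_j$. Then $\mathbb E\exp(s\sum_j\phi_j)\le1$ for $0\le s\le1/(bD)$.*

*Proof.* Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, we have $\mathbb E\exp(sD\phi_j)\le1+sD(1-sDb)\mathbb E\phi_j\le1$. Apply Finner's inequality. ∎

We also use the following consequence of Jensen's inequality, for a finite index set $\mathcal A$ and $s>0$:
$$\max_{h\in\mathcal A}\mathbb E\exp(s\Xi_h)\le1\quad\Longrightarrow\quad\mathbb E\max_{h\in\mathcal A}\Xi_h\le s^{-1}\log|\mathcal A|. \tag{6}$$

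### A.1 Proofs for Section 4.1

*Proof of Theorem 4.2.*

*Step 1: The true updated propensity score.* Let $\mathcal G_a$ be generated by $\mathcal F_a$, $T$, all the pairs $(\epsilon_j(0),\epsilon_j(1))$, and $(W_j)_{j\in T_a}$. The predictions in fold $a$ are $\mathcal G_a$-measurable. Given $\mathcal G_a$, the law of $Z_{S_a}$ is proportional to its original product law times $\exp\ell(z)$, where
$$\ell(z)=-\frac12\sum_{j\in T_a}\{W_j-\epsilon_j(0)-f_j(z)\}^2 .$$
For $i\in S_a$ let $\pi_i=\mathbb P(Z_i=1\mid\mathcal G_a,Z_{-i})$. Then $\operatorname{logit}\pi_i=\operatorname{logit}e_i+\partial_i\ell$. Substituting $W_j-\epsilon_j(0)=f_j(Z)+\zeta_j$ gives
$$\partial_i\ell=\sum_{j\in T_a}\big\{\zeta_j\partial_if_j+(Z_i-\tfrac12)(\partial_if_j)^2\big\}. \tag{7}$$

We also need second differences. Let $x$ and $y$ be the changes in $f_j(Z)$ from flipping $Z_i$ and $Z_l$, respectively. Flipping both changes it by $x+y+t$, where $|t|=|\partial_i\partial_lf_j|$. Since $|(x+y+t)^2-x^2-y^2|\le2|xy|+C|t|$,
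$$|\partial_i\partial_l\ell|\le\sum_{j\in T}\big\{(|\zeta_j|+C)|\partial_i\partial_lf_j|+|\partial_if_j||\partial_lf_j|\big\}. \tag{8}$$

With $w_i=1/(1-e_i)$, equations (1) and (3) give $N_1(\hat\tau-\hat\tau^*)=R_1+R_2+R_3+R_4$, where
$$\begin{aligned}
R_1&=\sum_iw_i(Z_i-e_i)(f_i-\bar f_i), & R_2&=\sum_iw_i(\pi_i-e_i)\bar f_i,\\
R_3&=\sum_iw_i(Z_i-\pi_i)(\bar f_i-\hat g_i), & R_4&=\sum_iw_i(\hat\pi_i-\pi_i)\hat g_i .
\end{aligned}$$

*Step 2: Bound on $R_1$.* The functions $\chi_A=\prod_{l\in A}(Z_l-e_l)/\sqrt{e_l(1-e_l)}$ form an orthonormal basis. Write $f_i=\sum_{A\not\ni i}f_{i,A}\chi_A$. Given the folds, $f_i-\bar f_i$ retains exactly the sets $A$ that meet the fold of $i$. A given $A$ does so with probability at most $|A|/K$.

Multiplication by $Z_i-e_i$ maps $\chi_A$ to a bounded multiple of $\chi_{A\cup\{i\}}$. A basis function of order $|A|+1$ therefore receives at most $|A|+1$ contributions in $R_1$. By Cauchy–Schwarz and Parseval,
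$$\mathbb ER_1^2\le\frac CK\sum_{i,A}|A|(|A|+1)f_{i,A}^2
\le\frac CK\sum_i\mathbb E\Big[\sum_l(\partial_lf_i)^2+\sum_{l\ne l'}(\partial_l\partial_{l'}f_i)^2\Big]\le\frac{Cn\Lambda}K .$$
The same expansion gives
$$\sum_i\mathbb E(f_i-\bar f_i)^2\le Cn\Lambda/K. \tag{9}$$

*Step 3: Bound on $R_3$.* For distinct $i,l\in S_a$,
$$\mathbb E[(Z_i-\pi_i)(Z_l-\pi_l)\mid\mathcal G_a,Z_{-i}]=-\pi_i(1-\pi_i)\,\partial_i\pi_l ,$$
where the difference is taken with the variables generating $\mathcal G_a$ held fixed. Also $|\partial_i\pi_l|\le|\partial_i\partial_l\ell|$. Since $T$, $\zeta$ and $Z$ are independent, (8) yields
$$\mathbb E\sum_a\sum_{i\ne l\in S_a}\big|\mathbb E[(Z_i-\pi_i)(Z_l-\pi_l)\mid\mathcal G_a]\big|\le Cm\Lambda. \tag{10}$$
Let $R_{3,a}$ be the part of $R_3$ from fold $a$. Its coefficients $w_i(\bar f_i-\hat g_i)$ are bounded and $\mathcal G_a$-measurable. Hence $\sum_a\mathbb ER_{3,a}^2\le C(n\delta^2+m\Lambda)$. Cauchy–Schwarz over the folds gives $\mathbb ER_3^2\le CK(n\delta^2+m\Lambda)$.

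*Step 4: Bound on $R_2$.* For distinct $i,l\in S_a$, both $(Z_i-e_i)(Z_l-e_l)$ and $(Z_i-e_i)(Z_l-\pi_l)$ have mean zero given $\mathcal F_a$. It follows that
$$\mathbb E[(\pi_i-e_i)(\pi_l-e_l)\mid\mathcal F_a]=\mathbb E[(Z_i-\pi_i)(Z_l-\pi_l)\mid\mathcal F_a].$$
The coefficients $w_i\bar f_i$ are bounded and $\mathcal F_a$-measurable, so (10) controls the cross terms within folds. For the diagonal terms, (7) gives
$$\sum_i\mathbb E(\pi_i-e_i)^2\le\sum_i\mathbb E|\pi_i-e_i|\le Cm\Lambda .$$
Thus $\mathbb ER_2^2\le CKm\Lambda$.

*Step 5: Bound on $R_4$.* Comparing (2) with (7),
$$|\hat\pi_i-\pi_i|\le\sum_{j\in T}(|\zeta_j|+2B)\,|\partial_i\tilde f_j-\partial_if_j| .$$
The pair $(T,\zeta)$ is independent of $(\tilde f,Z)$, so $\mathbb E|R_4|\le Cpn\eta=Cm\eta$. The four bounds give (4). ∎

*Proof of Theorem 4.3.*

*Step 1: Bound on $\delta$.* Round $h^*$ to $h^\circ\in\mathcal H_u$ and put $r^\circ=f-h^\circ$. Then $\sum_j\mathbb E(r_j^\circ)^2\le2n(\rho^2+u^2)$. Fix a fold $a$. For $h\in\mathcal H_u$ define
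$$\Delta_j=h_j^a-(h_j^\circ)^a,\qquad b_j=h_j^\circ-(h_j^\circ)^a,\qquad\nu_j=b_j+\epsilon_j(0)+\zeta_j,$$
$$\Xi_h=\frac{c\,pK}{16}\sum_{j\in S_a}\Delta_j^2+\sum_{j\in T_a}\Big(2\Delta_j\nu_j-\frac12\Delta_j^2\Big).$$
For $j\in T_a$ we have $W_j=(h_j^\circ)^a+\nu_j+r_j^\circ$. Let $\hat\Delta$ correspond to $\hat h$. Optimality of $\hat h$ gives $\sum_{T_a}\hat\Delta_j^2\le2\sum_{T_a}\hat\Delta_j(\nu_j+r_j^\circ)$. Using $2xy\le x^2/2+2y^2$, we obtain
$$\frac{c\,pK}{16}\sum_{j\in S_a}\hat\Delta_j^2\le\max_{h\in\mathcal H_u}\Xi_h+2\sum_{j\in T}(r_j^\circ)^2. \tag{11}$$

The variables $V_i=(Z_i,1\{i\in S_a\})$ are independent. Let $I_j=1\{j\notin S_a,Z_j=0\}$ and fix $h$. Given $V$, integrate over $1\{j\in T\}$, $\epsilon_j(0)$ and $\zeta_j$. Unit $j$ of the second sum in $\Xi_h$ then contributes to $\mathbb E[\exp(\lambda\Xi_h)\mid V]$ a factor of at most $1+pI_j\{\exp(x_j)-1\}$, where
$$x_j=\lambda\big(2\Delta_jb_j-\tfrac12\Delta_j^2\big)+2\lambda^2(\bar\sigma^2+1)\Delta_j^2 .$$
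For $\lambda$ below a small constant $\lambda_0$, we have $|x_j|\le C\lambda|\Delta_j|\le1$ and
$$\exp(x_j)-1\le x_j+x_j^2\le\lambda\big(2\Delta_jb_j-\tfrac14\Delta_j^2\big).$$
Consequently $\mathbb E\exp(\lambda\Xi_h)\le\mathbb E\exp(\lambda p\sum_j\phi_j)$, with
$$\phi_j=\frac{cK}{16}1\{j\in S_a\}\Delta_j^2+I_j\big(2\Delta_jb_j-\tfrac14\Delta_j^2\big).$$

Neither $\Delta_j$ nor $b_j$ involves $V_j$. Also $\mathbb EI_j\ge c/2$, and $\mathbb E\Delta_jb_j=0$ because $\Delta_j$ is $\mathcal F_a$-measurable and $\mathbb E[b_j\mid\mathcal F_a]=0$. Therefore
$$\mathbb E\phi_j\le-\frac c{16}\mathbb E\Delta_j^2,\qquad\mathbb E\phi_j^2\le CK\,\mathbb E\Delta_j^2,\qquad|\phi_j|\le CK .$$
Each $V_i$ enters at most $2d+1$ of the $\phi_j$. Lemma A.1 and (6), with $\lambda=\min\{\lambda_0,1/(CKdp)\}$, give
$$\mathbb E\max_h\Xi_h\le Ck\log(2/u)(1+Kdp).$$
Insert this in (11), divide by $pK$ and sum over the $K$ folds. Finally, $\hat g_i-\bar f_i=\hat\Delta_i-(r_i^\circ)^a$, and Jensen's inequality controls the last term. This proves the bound on $\delta^2$.

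*Step 2: Error of the pilot at the observed assignment.* Let $\tilde\Delta=\tilde f-h^*$, and let $\|\cdot\|_0$ be the Euclidean norm over control units. Given $Z$, the vector $\tilde\Delta(Z)$ on these units lies in one of at most $\exp(k)$ fixed subspaces of dimension at most $2k$. Let $\Pi_\gamma$ be the corresponding projections. Optimality of $\tilde f$ gives
$$\|\tilde\Delta\|_0\le2\max_\gamma\|\Pi_\gamma\epsilon(0)\|_0+2\|r\|_0 .$$
The unit sphere of each subspace has a $1/2$-net with at most $5^{2k}$ points. A sub-Gaussian union bound yields
$$\mathbb E\|\tilde\Delta\|_0^2\le C(k+n\rho^2). \tag{12}$$

*Step 3: From fitted values to spillovers.* For $h\in\mathcal H(\Gamma)$ and $\Delta=h-h^*$, now set
$$\phi_j=\frac1q\sum_i|\partial_i\Delta_j|-\frac4{c^2}(1-Z_j)|\Delta_j| .$$
At most $2q$ terms of the sum are nonzero, and each has expectation at most $\mathbb E|\Delta_j|/c$. Moreover, $Z_j$ is independent of $\Delta_j$. Hence
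$$\mathbb E\phi_j\le-\frac2c\mathbb E|\Delta_j|,\qquad|\phi_j|\le C,\qquad\mathbb E\phi_j^2\le C\,\mathbb E|\Delta_j| .$$
Lemma A.1 with $D=2d+1$ and (6) give $\mathbb E\max_{\mathcal H_{1/n}}\sum_j\phi_j\le Cdk\log n$. Rounding $\mu$ to mesh $1/n$ changes $\sum_j\phi_j$ by at most $C$, so the bound extends to $\mathcal H(\Gamma)$. At $h=\tilde f$ it gives
$$\frac1q\,\mathbb E\sum_{i,j}|\partial_i\tilde\Delta_j|\le C\sqrt n\,\mathbb E\|\tilde\Delta\|_0+Cdk\log n .$$
Use (12) and add the contribution of $r$, which is at most $n\rho$. ∎

*Proof of Proposition 4.4.* Fix $h\in\mathcal H_{1/n}$ and let $\Delta=h-f$. Join each $i$ to the at most $2q$ units on which $\Delta_i$ depends. Every subgraph has average degree at most $4q$, so the graph has a proper coloring with $4q+1$ colors.

Given the treatments outside one color class, the $\Delta_i$ in that class are constants. For either fixed sign, $\phi_i=\pm U_i\Delta_i-(1-Z_i)\Delta_i^2$ is bounded. Its conditional mean is at most $-c\Delta_i^2$, and its conditional second moment is at most $C\Delta_i^2$. Apply Lemma A.1 with $D=1$ within each class, and Hölder's inequality across classes. This gives $\mathbb E\exp\{\sum_i\phi_i/(Cq)\}\le1$. By (6) and rounding,
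$$\mathbb E\Big|\sum_iU_i(\tilde f_i-f_i)\Big|\le\mathbb E\|\tilde f-f\|_0^2+Cqk\log n .$$
Conclude with (12) and $\rho=0$. ∎

### A.2 Proofs for Section 4.2

*Proof of Corollary 4.5.* (i) Theorem 4.3 gives
$$K\delta^2\le C\big\{K\rho^2+K^{-1}\log(2K)+K^2\log(2K)\,kd/n\big\}.$$
Also $Km/n=K^3k/n$, and $m\eta/\sqrt n$ is at most $K^2$ times a null sequence by (5). All terms of (4) vanish if $K$ grows slowly enough.

(ii) With probability tending to one, $N_1\ge cn/2$. Thus $\hat\tau-\hat\tau^*=o_P(n^{-1/2})$. Lyapunov's theorem, applied to (1) conditionally on $Z$, gives the normal limit. Next,
$$U_i(Y_i-\hat g_i)-Z_i\hat\tau=U_i\epsilon_i+Z_i(\tau_i-\tau)+U_i(f_i-\hat g_i)+Z_i(\tau-\hat\tau).$$
By (9), $\delta\to0$ and consistency of $\hat\tau$, the last two terms have empirical mean square $o_P(1)$. Expand the square of the first two terms and apply Chebyshev's inequality given $Z$. ∎

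### A.3 Proofs for Section 4.3

Write $\xi_i=2Z_i-1$.

*Proof of Theorem 4.6.* Constants in this proof may depend on $\kappa$, $\sigma$ and $B$.

*Step 1: Construction.* Put
$$I=\pi^2\Big(\frac1{B^2}+\frac{400}{\sigma^2\kappa^3}\Big),\qquad\lambda=\frac1{1+\sigma^2I},\qquad A=\frac{\sigma\kappa^{3/2}}{20\lambda},\qquad\alpha=\frac{\sigma\sqrt\kappa}{2n^{1/6}} .$$
Form $J=\lfloor\kappa n^{2/3}/5\rfloor$ groups of size $M=\lfloor n/J\rfloor$. Fewer than $J$ units are left over.

A random codeword $\omega$ assigns to each grouped unit $j$ a uniform sign $s_j$ and a peer $P(j)$, uniform among the other members of its group. All choices are independent. The codeword defines the exposure $\gamma_j(z)=(b,s_j,z_{P(j)})$ for $j$ in group $b$. Leftover units share one further level, so $4J+1\le k$ levels suffice for large $n$.

For $|t|\le A/\sqrt n$ let $\alpha_t=\lambda t(M-1)$. Then $|\alpha_t|\le(1+o(1))\alpha/2$. Set $\tau_j=2t$ for all units, and for $j$ in group $b$ set
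$$f_j=\beta_b-t+x_j,\qquad x_j=\alpha_t\xi_{P(j)}+(\alpha^2-\alpha_t^2)^{1/2}s_j .$$
For leftover units set $f_j=-t$. The outcome of a grouped unit is $Y_j=\beta_b+t\xi_j+x_j+\epsilon_j$, with $|x_j|\le\sqrt2\alpha$.

The density $R^{-1}\cos^2(\pi x/(2R))$ on $[-R,R]$ has Fisher information $\pi^2/R^2$. Give $t$ this prior with $R=A/\sqrt n$. Independently, give each $\beta_b$ this prior with $R=B_n:=B-n^{-1/7}$. The bounds of Assumption 2 hold for large $n$.

*Step 2: A small dictionary imitates a random codeword.* Fix $(t,\beta,Z)$. Let $p_\omega$ be the density of $Y$, let $\bar p=\mathbb E_\omega p_\omega$, and let $p_0$ be the density with all $x_j=0$. Then
$$\int p_\omega^2/p_0=\exp\Big(\sum_jx_j^2/\sigma^2\Big)\le\exp(2n\alpha^2/\sigma^2)\le\exp(k/2).$$
Draw $N=\lfloor\exp k\rfloor$ independent codewords. Two applications of Cauchy–Schwarz give
$$\mathbb E\int\Big|\frac1N\sum_lp_{\omega_l}-\bar p\Big|\le\int\Big(\frac{\mathbb E_\omega p_\omega^2}N\Big)^{1/2}\le\Big(\frac{\exp(k/2)}N\Big)^{1/2}\to0 .$$

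The number of units that choose a given peer is $\mathrm{Bin}(M-1,1/(M-1))$. A codeword therefore violates the bound $d$ with probability at most $n/\lceil\log n\rceil!\to0$. Replace each violating codeword by a fixed one whose peers form a cycle in each group. This changes the mixture by $o(1)$ in expected total variation.

These bounds are uniform in $(t,\beta,Z)$, so we may average over those variables and then fix the list of codewords. We obtain a deterministic $(k,1,d)$-dictionary. Under a uniform draw from the list, the joint law of $(t,Z,Y)$ is within $o(1)$ in total variation of its law under a fully random codeword.

*Step 3: Gaussian approximation.* Under a fully random codeword, the $Y_j$ are independent given $(t,\beta,Z)$. Let $G_b$ be the sum of the $\xi_j$ in group $b$, and let $u_j=(G_b-\xi_j)/(M-1)$. Then $x_j$ has mean $\alpha_tu_j=\lambda t(G_b-\xi_j)$. Its centered version $X$ satisfies
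$$|X|\le3\alpha,\qquad\mathbb EX^2=\alpha^2-\alpha_t^2u_j^2,\qquad\mathbb EX^3=-2\alpha_t^3u_j(1-u_j^2).$$
Let $X'\sim N(0,\alpha^2)$. Write $g$, $g'$ and $\varphi$ for the densities of $X+\epsilon_j$, $X'+\epsilon_j$ and $\epsilon_j$. For large $n$ we have $g'\ge\varphi/2$. Expanding $g/\varphi$ and $g'/\varphi$ in Hermite polynomials gives
$$\mathrm{KL}(g,g')\le2\int\frac{(g-g')^2}\varphi=2\sum_{l\ge2}\frac{(\mathbb EX^l-\mathbb EX'^l)^2}{l!\,\sigma^{2l}}\le C(\alpha^4u_j^4+\alpha^6u_j^2+\alpha^8).$$
Since $\mathbb Eu_j^4\le C/M^2$ and $\alpha^2\asymp1/M\asymp n^{-1/3}$, the expected sum of these divergences is $O(n^{-1/3})$. By Pinsker's inequality, up to $o(1)$ in total variation the grouped outcomes follow
$$Y_j=\beta_b+\lambda tG_b+(1-\lambda)t\,\xi_j+\epsilon_j',\qquad\epsilon_j'\sim N(0,\sigma^2+\alpha^2)\ \text{independently}. \tag{13}$$

*Step 4: Information bound.* In (13), additionally reveal every $\beta_b+\lambda tG_b$. This cannot increase the Bayes risk. Since $\mathbb EG_b^2=M$, the Fisher information for $t$ in the enlarged experiment is
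$$\frac{\lambda^2\pi^2JM}{B_n^2}+\frac{(1-\lambda)^2JM}{\sigma^2+\alpha^2}+\frac{n-JM}{\sigma^2}.$$
Adding the prior information $\pi^2n/A^2$ gives
$$n\Big\{\lambda^2I+\frac{(1-\lambda)^2}{\sigma^2}+o(1)\Big\}=\frac{n\{1+o(1)\}}{\sigma^2+1/I}.$$
By the van Trees inequality (Gill and Levit, 1995), the Bayes mean squared error for $t$ is at least the reciprocal of this sum.

Given any $\hat\tau$, let $\hat t$ be the projection of $\hat\tau/2$ onto the support of $t$. On $\{N_1>0\}$,
$$4n(\hat t-t)^2\le\min\{n(\hat\tau-\tau)^2,16A^2\}.$$
The left side is bounded, so the approximations in Steps 2 and 3 change its expectation by $o(1)$. That expectation is therefore at least $4(\sigma^2+1/I)-o(1)$. The claim follows with $L=16A^2$. ∎

*Proof of Theorem 4.7.* Let
$$D=\lfloor(d\wedge\sqrt n)/2\rfloor,\qquad J=\lceil\sqrt{c_0}\,n^{3/4}D^{-1/2}\rceil,\qquad M=\lfloor n/J\rfloor .$$
Then $JM\sim n$ and $JD/M\sim c_0\sqrt n$. For small $c_0$ and large $n$ we also have $D\le M/8$. Form $J$ groups of size $M$, and give leftover units the outcome zero.

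Number the units of each group by $[M]$. Independently in each group, draw a uniform hub $H\in[M]$ and an independent integer $t$ with mass function
$$\nu(x)\propto\big(M/8-|x-M/2|\big)_+^2 .$$
Under hypothesis $s\in\{-1,1\}$, let every unit of the group, including $H$, have potential outcomes
$$\widetilde Y_j(z)=B\,1\{j\le t+sD(2z_H-1)\}.$$
The hub affects only the units in $(t-D,t+D]$, and there are $2D\le d$ of them. Its own direct effect is $sB\,1\{t-D<H\le t+D\}$, and all other direct effects vanish. The functions $f_j$ take two values, and there are at most $2M^{2J}$ configurations. For small $c_0$ this is at most $\exp(k)$, so the configurations define a $(k,1,d)$-dictionary.

Under the prior, $N_1\tau$ has the law of $sB\cdot\mathrm{Bin}(J,D/M)$. Hence $\sqrt n\,\tau\to2sc_0B$ in probability.

It remains to show that $s$ cannot be recovered. The outcomes of a group are determined by $t+sD\xi_H$. Let $\bar\xi$ be the group mean of $\xi$, and let $\nu_\pm=\nu(\cdot\mp D)$. Given $Z$, this threshold has mass function
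$$P_s=\tfrac12(1+s\bar\xi)\nu_++\tfrac12(1-s\bar\xi)\nu_- .$$
The increments of $\sqrt\nu$ are $O(M^{-3/2})$ and at most $M$ of them are nonzero. Therefore
$$\big\|\sqrt{P_1}-\sqrt{P_{-1}}\big\|_2^2\le\bar\xi^{\,2}\sum_x\frac{(\nu_+-\nu_-)^2}{\nu_++\nu_-}\le2\bar\xi^{\,2}\big\|\sqrt{\nu_+}-\sqrt{\nu_-}\big\|_2^2\le C\bar\xi^{\,2}\frac{D^2}{M^2},$$
with an absolute constant $C$. Groups are independent and $\mathbb E\bar\xi^{\,2}=1/M$. The squared Hellinger distance between the two laws of the data is thus at most $CJD^2/M^3\sim Cc_0^2$.

For small $c_0$ the total variation distance is at most $1/2$. The sign of any estimator then differs from $s$ with probability at least $1/4$ under one of the two hypotheses. Together with the limit of $\sqrt n\,\tau$, this proves the claim. ∎

### A.4 Proof of Theorem 4.1

For $f\in\mathcal H(\Gamma)$ we have $\rho=0$ and $\Lambda\le Cq^2$. Condition (5) then reduces to
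$$k^{3/2}=o(n),\qquad k^2d\log n=o(n^{3/2}),\qquad kd=o(n).$$
These hold under the sufficient condition of (i), and under that of (ii) when $d\le\sqrt n$. Theorem 4.2 and Corollary 4.5(i) then give oracle adaptation, since their bounds are uniform over $\mathcal P(\Gamma)$ and $\mathbb P(N_1\ge cn/2)\to1$. When $d>\sqrt n$ we have $k^*=\sqrt n$, and Proposition 4.4 applies.

If $k\ne o(n^{2/3})$, then $k\ge\kappa n^{2/3}$ along a subsequence for some $\kappa>0$. The function $x\mapsto\min\{x^2,L\}$ is bounded and Lipschitz. An adaptive estimator would therefore have truncated risk at most $4\sigma^2+o(1)$, which contradicts Theorem 4.6. If $k\ge k^*\log n$, the hypotheses of Theorem 4.6 or of Theorem 4.7 hold along a subsequence, and adaptation again fails. ∎

## Appendix B Proofs for Example 3 and Section 5

*Proof of Example 3.* If $i$ is not inspected at $z$, then $\partial_if_j(z)=0$. Hence $\sum_i|\partial_if_j|\le2BQ_j$.

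Now consider the four assignments that agree with $z$ outside $\{i,l\}$. The first of $i,l$ to be inspected, if any, is the same at all four. If the other is never inspected, then $\partial_i\partial_lf_j(z)=0$. Each of the four assignments has conditional probability at least $c^2$, so
$$\mathbb P(\partial_i\partial_lf_j\ne0)\le c^{-2}\,\mathbb P(i\text{ and }l\text{ are both inspected}).$$
Summing over $i\ne l$ gives the stated bound. For linear $f$, second differences vanish and $\sum_i|\partial_if_j|$ is the absolute row sum. ∎

*Proof of Proposition 5.1.* Let $x_i$ be the sum in (2), and put $\psi(e,x)=\operatorname{expit}(\operatorname{logit}e+x)-e$. Define $\hat w_i$ and $\hat U_i$ using $\hat e_i$, and keep $\hat\pi_i=e_i+\psi(e_i,x_i)$. For the modified estimator,
$$\begin{aligned}
N_1(\hat\tau-\hat\tau^*)={}&\sum_i\hat w_i\{(Z_i-e_i)f_i-(Z_i-\hat\pi_i)\hat g_i\}+\sum_i(\hat U_i-U_i)\epsilon_i\\
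&+\sum_i\hat w_i(e_i-\hat e_i)(f_i-\hat g_i)+\sum_i\hat w_i\{\psi(\hat e_i,x_i)-\psi(e_i,x_i)\}\hat g_i .
\end{aligned}$$

The first sum is $R_1+\dots+R_4$ with $\hat w$ in place of $w$. The bounds for $R_2$, $R_3$ and $R_4$ are unchanged, because $\hat w_i$ is bounded and $\mathcal F_a$-measurable. By (9), $R_1$ changes by at most $C\sqrt{vn\Lambda/K}$ in $L^1$.

The second sum has second moment at most $Cv$. By (9), the third has $L^1$ norm at most $C\{vn(\delta^2+\Lambda/K)\}^{1/2}$.

For the fourth sum, use $|\partial\psi/\partial e|\le C\min(1,|x|)$ and $\sum_i\mathbb E|x_i|\le Cm(\Lambda+\eta)$. Its $L^1$ norm is at most
$$C\sqrt{vm(\Lambda+\eta)}\le C\sqrt v\,\big(\sqrt{m\Lambda}+m\eta\big),$$
since $m\Lambda\ge1$. This proves the first claim.

For the second claim, let $\theta=\min\{1,q\max_i|\hat e_i-e_i|\}$. Using $\hat e$ changes every $h_j^a$ by at most $C\theta$. This adds at most $C\theta\sum_{j\in T_a}(1+|W_j|)$ to the right side of (11), a term with expectation at most $Cm\,\mathbb E\theta$. Evaluating the selected function with $\hat e$ changes each prediction by at most $C\theta$. The bound on $\delta^2$ therefore increases by at most $C\,\mathbb E\theta$. ∎
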